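# Sharp Thresholds for Extracting Erdős–Rényi Subgraphs from Semi-Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-random comparison graph contains each pair of items independently, with an unknown probability of at least $p$. It therefore hides an Erdős–Rényi subgraph, and this fact underlies reweighting methods for ranking. In this work, we ask whether such a subgraph can be produced from a single observation, with the correct distribution up to isomorphism. We determine the largest average degree for which this is possible. For $p=n^{-o(1)}$ bounded away from one, the threshold is $2\log(n)/\kappa(p)$ for an explicit function $\kappa$, and a polynomial-time reweighting algorithm attains it. For polynomially small $p$, the threshold is a constant. In particular, the threshold for extracting a connected Erdős–Rényi graph is $p^*\approx0.01165$. Our main tool shows that every random graph with spectrally flat edge probabilities is close to Erdős–Rényi, up to isomorphism, below an entropy threshold.

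## 1 Introduction

*Semi-random sampling* is a model for pairwise comparison data in which some pairs are observed more often than others. In the formulation of Lee, Makur, and Singh [1], an adversary gives each pair of $n$ items a sampling probability $q_{ij}\in[p,1]$. The resulting graph can be coupled to contain an Erdős–Rényi graph of density $p$. Hence, each high-probability property of the Erdős–Rényi model holds for some subgraph of the observation. This is why suitable weights exist for the weighted spectral method of [1].

However, the coupling depends on the unknown $q_{ij}$, and [1, Section 5.3] remarks that recovering an Erdős–Rényi subgraph without them is nontrivial. Existing methods avoid the issue by optimizing one chosen property, such as the spectral gap. Finer results for uniform sampling, such as limit laws and exact recovery constants [5, 6], do not follow from that property alone. A subgraph with the right *distribution* would have every graph property with the right probability.

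Thus, it is natural to ask how much of the hidden graph is accessible. *In this work, we determine how dense an Erdős–Rényi subgraph can be extracted from one semi-random graph with unknown edge probabilities.*

With vertex labels retained, no growing number of edges can be extracted. Up to isomorphism, the answer is different. Reweighting removes the part of the adversary's bias that can be learned, and forgetting the labels hides the remainder, provided that it carries less than $\log(n!)$ nats of information.

### 1.1 Contributions

Our results are the following.

- We find the sharp threshold for extraction.
  - For dense graphs, it is $2\log(n)/\kappa(p)$ and is attained in polynomial time (Theorem 3.1).
  - For $p=n^{-a+o(1)}$, it is a constant, which equals $1$ when $a=1$ (Theorem 3.2).
  - We deduce when deleting comparisons can reduce semi-random ranking to uniform sampling on a connected graph (Corollary 3.3).
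- We give deterministic conditions under which an inhomogeneous random graph is Erdős–Rényi up to isomorphism (Theorem 4.2).
  - They yield the sharp threshold for random subgraphs of fixed pseudorandom graphs, such as Paley graphs (Corollary 4.3).
  - Reweighting enforces them against every semi-random adversary (Theorem 4.4).

### 1.2 Related Work

Ranking under the Bradley–Terry–Luce (BTL) model on Erdős–Rényi graphs is studied in [4, 5, 6]. Reweighting against a semi-random adversary was used for matrix completion in [7], for the BTL likelihood in [2], and for spectral ranking in [1]. Yang and Ma [3] have since shown that unweighted estimators attain the uniform-sampling rate up to logarithmic factors. These works bound the errors of specific estimators and do not reproduce the law of the graph. Sampling correctors [14] have a goal similar to ours, but draw many samples from the distribution that they repair.

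The closest techniques come from testing correlation between unlabeled random graphs. Wu, Xu, and Yu [8] found the dense threshold using a second moment truncated on induced subgraphs. Ding and Du [9] found the sparse threshold using the densest subgraph limit of Anantharam and Salez [10]. Our impossibility proofs adapt their test statistics, and we borrow the truncation idea. Their second moment calculations average over an i.i.d. parent graph and factor over the orbits of a permutation. Our edge probabilities are adversarial, so we need a version for each fixed matrix, where that factorization is unavailable.

The first stage of our algorithm uses the potential argument of boosting-based regularity and multicalibration [12, 13]. Lemma 5.2 uses sampling in the spirit of [15], and Lemma 5.3 uses random phases, as in estimators of the permanent. The sparse construction relies on the spread theorem of [11].

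### 1.3 Notation

Logarithms are natural, $N=\binom n2$, and $(n)_v=n(n-1)\cdots(n-v+1)$. The letter $e$ denotes a pair in $[n]$, while $\mathrm e$ is Euler's number. Arrays indexed by pairs are identified with symmetric matrices with zero diagonal. The array of ones is $J$, and $\circ$ is the entrywise product. We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the operator, Frobenius, and nuclear norms. Let $\phi(x)=x\log x-x+1$. An event holds with high probability if its probability is $1-o(1)$.

## 2 Problem Formulation

### 2.1 Semi-Random Observation Graph Model

The base probability $p=p(n)\in(0,1)$ is known. An adversary chooses an unknown array $Q=(q_e)\in[p,1]^N$. The observation graph $\mathcal G$, with adjacency matrix $G$, contains each pair $e$ independently with probability $q_e$. We write $\mathsf{ER}(n,\rho)$ for the Erdős–Rényi model and parametrize the target density as $\rho=d/n$.

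### 2.2 Subgraph Extraction

An *extractor* is a randomized map $\Phi$ that sends a graph on $[n]$ to one of its spanning subgraphs. It may depend on $(n,p,d)$, but not on $Q$. A *graph property* is a set of graphs closed under isomorphism. For a random graph $\mathcal H$, define

$$\Delta(\mathcal H)\triangleq\max_{\text{graph properties }\mathcal P}\big|\mathbb P(\mathcal H\in\mathcal P)-\mathbb P(\mathsf{ER}(n,d/n)\in\mathcal P)\big|.\tag{1}$$

Equivalently, $\Delta(\mathcal H)$ is the total variation distance between a uniformly relabeled copy of $\mathcal H$ and $\mathsf{ER}(n,d/n)$. The minimax extraction error is

$$\Delta^*\triangleq\inf_\Phi\ \sup_{Q\in[p,1]^N}\Delta(\Phi(\mathcal G)).$$

The restriction to graph properties is necessary, as we show in Appendix D.1.

**Proposition 2.1 (Labeled Extraction Is Impossible).** *Suppose that $\limsup p<1$ and $nd\to\infty$. If the maximum in (1) is taken over all sets of labeled graphs, then the minimax error tends to $1$.*

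## 3 Main Results on Extraction Thresholds

### 3.1 Dense Graphs

Define

$$c=c(p)\triangleq\frac{p\log(1/p)}{1-p}\in(p,1),\qquad \kappa(p)\triangleq c-1-\log c.$$

The function $\kappa$ is positive and decreasing, and $\kappa(p)\sim\log(1/p)$ as $p\to0$. The quantity $\exp(\kappa(p))$ is Specht's ratio at $1/p$, known from the reverse arithmetic–geometric mean inequality [16].

**Theorem 3.1 (Extraction Threshold for Dense Graphs).** *Fix $\delta\in(0,1)$, and suppose that $\limsup p<1$.*

1. *If $p=n^{-o(1)}$ and $d\le(2-\delta)\log(n)/\kappa(p)$, then a polynomial-time extractor satisfies $\sup_Q\Delta(\Phi(\mathcal G))\to0$.*
2. *If $nd\to\infty$ and $d\ge(2+\delta)\log(n)/\kappa(p)$, then $\Delta^*\to1$.*

Part 1 is derived in Section 4, and Part 2 is proved in Appendix D.1.

For comparison, one could draw an independent Erdős–Rényi graph and search for a copy of it in $\mathcal G$. When all $q_e=p$, a graph with $m$ edges has at most $n!\,p^m$ copies in expectation. That approach therefore fails beyond $d=2\log(n)/\log(1/p)$. The table lists the two coefficients of $\log n$.

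| $p$ | $0.5$ | $0.1$ | $0.01$ |
|---|---|---|---|
| Extraction threshold, $2/\kappa(p)$ | $33.5$ | $3.23$ | $0.946$ |
| Limit for embedding, $2/\log(1/p)$ | $2.89$ | $0.869$ | $0.434$ |

### 3.2 Sparse Graphs

For fixed $d$, the largest ratio of edges to vertices among subgraphs of $\mathsf{ER}(n,d/n)$ converges in probability to a constant $\mu(d)\ge d/2$ [10]. The function $\mu$ is continuous, equals $1$ on $(0,1]$, and is strictly increasing on $[1,\infty)$. For $d>1$, a densest subgraph has $\Omega(n)$ vertices with high probability [9, Propositions 2.1 and 2.3]. For $a\in(0,1]$, let $d^*(a)$ be the solution in $[1,\infty)$ of $\mu(d)=1/a$.

**Theorem 3.2 (Extraction Threshold for Sparse Graphs).** *Let $p=n^{-a+o(1)}$, where $a\in(0,1]$ and $d>0$ are fixed.*

1. *If $d<d^*(a)$ and $np/\log n\to\infty$, then $\Delta^*\to0$.*
2. *If $d>d^*(a)$, then $\Delta^*\to1$.*

The proof is in Appendix D.2. Here embedding is optimal, although we do not know how to perform it efficiently. Since $d^*(1)=1$, no supercritical Erdős–Rényi graph can be extracted when $np$ is polylogarithmic.

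The impossibility statements are consistent with the coupling lemma of [1], which may select a different subgraph for each property. Our distinguishing property depends on $Q$, and we do not claim that it can be tested efficiently.

### 3.3 Consequences for Ranking

In the BTL model, each edge $ij$ carries a fixed number of independent comparisons, each won by $i$ with probability $\alpha_i/(\alpha_i+\alpha_j)$. Identifying the scores $\boldsymbol\alpha$ up to scale requires a connected graph. Let $p^*\approx0.01165$ solve $\kappa(p^*)=2$.

**Corollary 3.3 (Reduction to Uniform Sampling).**

1. *Fix $p\in(p^*,1)$ and $b\in(1,2/\kappa(p))$. Suppose that $\boldsymbol\alpha$ is exchangeable and independent of $\mathcal G$. In polynomial time, one can delete comparisons and rename items so that the joint law of scores, graph, and outcomes is within $o(1)$ in total variation of its law under $\mathsf{ER}(n,b\log(n)/n)$ sampling.*
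2. *If $\limsup p<p^*$ and $\mathsf{ER}(n,d/n)$ is connected with probability bounded away from zero, then $\Delta^*\to1$.*

*Proof.* For Part 1, apply the extractor and a uniform relabeling. By exchangeability, the renamed scores have their original law and are independent of the renamed graph. The outcomes have the same conditional law in both experiments. For Part 2, connectivity forces $d\ge(1-o(1))\log n$, while $\liminf\kappa(p)>2$. Theorem 3.1 now applies. ∎

Thus, above $p^*$, coverage probabilities and recovery guarantees averaged over the scores transfer with no analysis of the estimator. The reduction keeps only $O(n\log n)$ edges, so its purpose is to transfer guarantees and not to improve accuracy.

## 4 Main Results on Reweighted Thinning

### 4.1 Flat Edge Probabilities

Call sequences $R\ge3$, $K\ge1$, and $\epsilon\in(0,1)$ *admissible* if

$$K/\epsilon=n^{o(1)}\qquad\text{and}\qquad\epsilon(R\log n)^j\to0\ \text{ for every fixed }j.$$

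In particular, $R=n^{o(1)}$.

**Definition 4.1 (Flat Array).** An array $r\in[0,R]^N$ is *$\kappa$-flat* if $A=r-J$ satisfies the following.

- **(F1)** $A=A'+A''$ for symmetric matrices with $\|A'\|\le K\sqrt n$ and $\|A''\|_F\le\epsilon n$.
- **(F2)** $\|A\mathbf 1\|_\infty\le n^{2/3}$ and $|\mathbf 1^{\mathrm T}A\mathbf 1|\le n^{4/3}$.
- **(F3)** $\sum_{e\subseteq S}\phi(r_e)\le\kappa|S|^2/2+\epsilon n^2$ for every $S\subseteq[n]$.

Condition (F1) gives $A$ nearly the operator norm of a noise matrix, apart from a small error. Condition (F2) balances the degrees. Condition (F3) bounds the information per edge by about $\kappa$. The individual entries of $r$ may all be far from $1$.

**Theorem 4.2 (Flat Random Graphs Are Erdős–Rényi up to Isomorphism).** *Fix $\delta\in(0,1)$, $C_0\ge1$, and admissible sequences. Suppose that $d\kappa\le(2-\delta)\log n$ and $d\log R\le C_0\log n$. Let $\mathcal H$ contain each pair $e$ independently with probability $r_ed/n$. Then $\Delta(\mathcal H)\to0$, uniformly over $\kappa$-flat arrays $r$.*

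We outline the argument in Section 5.1 and give the proof in Appendix B. The next corollary shows that the constant $2$ is optimal.

**Corollary 4.3 (Random Subgraphs of Pseudorandom Graphs).** *Let $\Gamma$ be a deterministic regular graph of degree $\beta(n-1)$, with $\beta$ bounded away from $0$ and $1$. Suppose that its nontrivial eigenvalues have modulus at most $n^{1/2+o(1)}$. Form $\mathcal H$ by keeping each edge independently with probability $d/(\beta n)$. For fixed $\delta\in(0,1)$, we have $\Delta(\mathcal H)\to0$ if $d\log(1/\beta)\le(2-\delta)\log n$, and $\Delta(\mathcal H)\to1$ if $d\log(1/\beta)\ge(2+\delta)\log n$.*

*Proof.* Let $r$ be the adjacency matrix divided by $\beta$. Then $A\mathbf 1=0$, $\|A\|\le n^{1/2+o(1)}$, and $\phi(r_e)=\log(1/\beta)+A_e(\log(1/\beta)-1)$. Thus, $r$ is $\log(1/\beta)$-flat with constant $R$ and $\epsilon=\exp(-\sqrt{\log n})$. Conversely, $\mathcal H$ always embeds in $\Gamma$, whereas a uniform graph with $m\sim dn/2$ edges does so with probability at most $n!\,\beta^m\to0$. ∎

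### 4.2 Algorithm Overview

For $p=n^{-o(1)}$, set

$$B=\frac{\log n}{p},\quad \epsilon=\exp\big(-\sqrt{\log B\,\log n}\big),\quad \tau=\epsilon^9,\quad \lambda=\frac{B^3\sqrt n}{\tau},\quad K=\frac{2B^3}{\tau},\quad R=\frac5{p^3}.$$

These sequences are admissible. Let $\mathcal S_\lambda$ replace each eigenvalue $x$ of a symmetric matrix by $\operatorname{sign}(x)(|x|-\lambda)_+$. Let $\mathcal L(X)=\operatorname{diag}(X\mathbf 1)+X$.

Initially, all pairs are *live*. A *probe* selects each live pair independently with probability $\tau$, reads the selected entries of $G$, and declares those pairs *dead*. We write $T$ for the indicator array of the current probe.

**Stage 1 (spectral reweighting).** Start with $W=J$, and repeat the following. Make a probe and compute

$$Y=T\circ(W\circ G-J)/\tau,\qquad Z=\mathcal S_\lambda(Y),\qquad Z'=\mathcal S_\lambda(Y\circ\log W),$$

where $\log W$ is the array $(\log W_e)$. Stop if $\|Z\|_F^2+\|Z'\|_F^2\le\epsilon^4n^2$. Otherwise, replace each $W_e$ by the point of $[1,1/p]$ nearest to $W_e-p^2(Z_e+Z'_e\log W_e)$.

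**Stage 2 (coarse balancing).** Make a probe, compute $\mathbf h=(T\circ W\circ G)\mathbf 1/(n\tau)$, and set $V_{ij}=W_{ij}/(h_ih_j)$.

**Stage 3 (fine balancing).** Make a probe, set $\tilde X=T\circ V\circ G/\tau$, and solve $\mathcal L(\tilde X)\hat{\mathbf u}=(n-1)\mathbf 1$.

**Output.** Keep each live edge $ij$ of $\mathcal G$ independently with probability $\rho V_{ij}(\hat u_i+\hat u_j)/(1-\tau)$.

The algorithm returns the empty graph if a step is undefined or Stage 1 needs more than $p^{-3}\epsilon^{-4}+1$ probes. It uses $n^{o(1)}$ eigendecompositions and one linear solve.

Live entries of $G$ are not read before the last step. Hence, conditionally on the probes and the entries they read, the output has independent edges. Write their probabilities as $\rho r_e$.

**Theorem 4.4 (Reweighting Produces a Flat Array).** *If $p=n^{-o(1)}$ and $d=O(\log n)$, then $r$ is $\kappa(p)$-flat with high probability, uniformly over $Q\in[p,1]^N$.*

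The proof is in Appendix C. When $\limsup p<1$, we have $\log R=O(\kappa(p))$. Therefore, Theorems 4.2 and 4.4 together prove Part 1 of Theorem 3.1.

## 5 Analysis and Proof Sketches for Main Results

### 5.1 Proof Sketch of Theorem 4.2

Put $\rho'=\rho/(1-\rho)$, $s_0=\sqrt\epsilon\,n$, and $D=\lfloor\epsilon^{3/4}n\rfloor$. The likelihood ratio of $\mathcal H$ with respect to $\mathsf{ER}(n,\rho)$ is $\ell=\prod_e\ell_e$, where

$$\ell_e(H)=1+A_e\frac{H_e-\rho}{1-\rho}.$$

Let $\ell_S=\prod_{e\subseteq S}\ell_e$. After relabeling, the second moment of the likelihood ratio is $\mathbb E_\sigma\prod_e(1+x_e)$, where $\sigma$ is a uniform permutation of $[n]$ and $x_e=\rho'A_eA_{\sigma e}$. This can diverge, so we first truncate. The next three lemmas assume the hypotheses of Theorem 4.2.

**Lemma 5.1 (Truncation).** *With high probability, $\ell_S(\mathcal H)\le n^{(1-\delta/4)|S|}$ for all $S$ with $|S|\ge s_0$.*

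For a random matrix $A$, correlation with a permuted copy comes mainly from the fixed points of $\sigma$. For a deterministic matrix, we construct a substitute for the set of fixed points.

**Lemma 5.2 (Core of a Permutation).** *One can assign a set $S_\sigma\subseteq[n]$ to each permutation so that*

$$\Big|\sum_{e\not\subseteq S_\sigma}A_eA_{\sigma e}\Big|\le2R\epsilon n^2,\qquad\mathbb P_\sigma(|S_\sigma|=s)\le n^{-(1-o(1))s}\ \text{ uniformly for }s\ge s_0.$$

These lemmas make large cores negligible. For small cores, we expand the product by degree. Let $\pi_k$ be the $k$th elementary symmetric polynomial in $(x_e)$.

**Lemma 5.3 (Low-Degree Terms).** *We have $\sum_{k=1}^D\mathbb E_\sigma\pi_k=o(1)$.*

### 5.2 Proof Sketch of Theorem 4.4

Each round of Stage 1 moves $W$ closer to the ideal weights $1/q_e$, so the stage terminates. At termination, both $W\circ Q-J$ and its entrywise product with $\log W$ are spectrally small.

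The second of these facts yields the constant $\kappa(p)$. By convexity, $q\log q\le-c(1-q)$ on $[p,1]$. Hence, for every $w>0$,

$$\begin{aligned}\phi(wq)&\le(wq-1)(\log w+c-1)+(\log w+c-cw)\\&\le(wq-1)(\log w+c-1)+\kappa(p).\end{aligned}\tag{2}$$

The first term has a small sum over every vertex set, which gives (F3). Stages 2 and 3 enforce (F2) by a small perturbation.

## References

[1] D. Lee, A. Makur, and J. Singh. Entrywise error bounds for spectral ranking with semi-random adversaries. arXiv:2605.23854, 2026.

[2] Y. Yang, A. Chen, L. Orecchia, and C. Ma. Top-$K$ ranking with a monotone adversary. arXiv:2402.07445, 2024.

[3] Y. Yang and C. Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030, 2026.

[4] Y. Chen, J. Fan, C. Ma, and K. Wang. Spectral method and regularized MLE are both optimal for top-$K$ ranking. *Ann. Statist.* 47, 2019.

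[5] P. Chen, C. Gao, and A. Y. Zhang. Partial recovery for top-$k$ ranking: Optimality of MLE and suboptimality of the spectral method. *Ann. Statist.* 50, 2022.

[6] C. Gao, Y. Shen, and A. Y. Zhang. Uncertainty quantification in the Bradley–Terry–Luce model. *Inf. Inference* 12, 2023.

[7] Y. Cheng and R. Ge. Non-convex matrix completion against a semi-random adversary. *COLT*, 2018.

[8] Y. Wu, J. Xu, and S. H. Yu. Testing correlation of unlabeled random graphs. arXiv:2008.10097, 2020.

[9] J. Ding and H. Du. Detection threshold for correlated Erdős–Rényi graphs via densest subgraphs. arXiv:2203.14573, 2022.

[10] V. Anantharam and J. Salez. The densest subgraph problem in sparse random graphs. *Ann. Appl. Probab.* 26, 2016.

[11] K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Ann. of Math.* 194, 2021.

[12] L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

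[13] Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

[14] C. Canonne, T. Gouleakis, and R. Rubinfeld. Sampling correctors. arXiv:1504.06544, 2015.

[15] S. Arora, A. Frieze, and H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Math. Program.* 92, 2002.

[16] W. Specht. Zur Theorie der elementaren Mittel. *Math. Z.* 74, 1960.

[17] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.

[18] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, 2013.

## A Introduction to Appendices

Throughout, $n$ is sufficiently large, and $C$ is an absolute constant that may change between occurrences. Besides the Chernoff and Hoeffding bounds, we use three published results.

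- **(A1) Matrix Bernstein [17].** If an array $E$ has independent centered entries bounded by $M$, then $\|E\|\le M\sqrt n\log n$, except with probability $n^{-\omega(1)}$.
- **(A2) Hanson–Wright [18].** Let $\boldsymbol\xi$ have independent, real, centered coordinates bounded by $6$, and let $A$ have zero diagonal. For $y\ge1$, we have $|\boldsymbol\xi^{\mathrm T}A\boldsymbol\xi|\le Cy\|A\|_F$, except with probability $2\mathrm e^{-y}$.
- **(A3) Spread theorem [11, Theorem 1.6].** Suppose that a uniform member of a family of graphs on $[n]$ contains each edge set $F$ with probability at most $\theta^{|F|}$. If $p\ge C\theta\log n$, then $\mathsf{ER}(n,p)$ contains a member of the family with high probability.

## B Proofs on Flat Random Graphs

Note that $|A_e|\le R$, $\rho'\le2d/n$, and $d\le C_0\log n$. Condition (F1) gives $\|A\|\le2\epsilon n$.

### B.1 Proof of Lemma 5.1

For $|S|=s\ge s_0$, we have

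$$\sum_{e\subseteq S}r_e\le s^2/2+\epsilon ns\le s^2.\tag{3}$$

Let $\beta=(4\mathrm eC_0)^{-2}$.

First, suppose that $s\le\beta n$, and put $m=\lceil s\log n/(4\log R)\rceil$. By (3), the probability that $S$ spans at least $m$ edges is at most

$$(\mathrm e\rho s^2/m)^m\le(4\mathrm eC_0s/n)^m\le(s/n)^{m/2}.$$

There are at most $(n/s)^{2s}$ sets of size $s$, and $m/s\to\infty$. The union bound is therefore at most $\sum_{s\ge s_0}\beta^s=o(1)$. Each edge contributes a factor of at most $R$ to $\ell_S$, and each non-edge contributes at most $1+\rho'$. Thus, with high probability, all these sets satisfy

$$\log\ell_S\le\tfrac14s\log n+\rho's^2/2\le\tfrac12s\log n.$$

Next, suppose that $s>\beta n$. Let $t=t_0/\log R$, where $t_0=\delta/(32C_0)$. For $y\le1$, we have $(1-y)^{1+t}\le1-(1+t)y+ty^2$ and $\mathrm e^y\le1+y+y^2$. Hence,

$$\begin{aligned}\mathbb E\,\ell_e(\mathcal H)^t&=\rho r_e^{1+t}+(1-\rho)(1-\rho'A_e)^{1+t}\\&\le1+t\rho\,\phi(r_e)+t^2\rho\,r_e\log^2r_e+t\rho\rho'R^2.\end{aligned}$$

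Since $r_e\log^2r_e\le1+r_e\log^2R$, condition (F3) and (3) give

$$\begin{aligned}\log\mathbb E\,\ell_S(\mathcal H)^t&\le t\big(\rho\kappa s^2/2+d\epsilon n+2t_0\rho s^2\log R+d^2R^2\big)\\&\le t\big(1-\delta/2+\delta/16+o(1)\big)s\log n.\end{aligned}$$

By Markov's inequality, $S$ violates the claimed bound with probability at most $\exp(-t\delta s\log(n)/8)$. This is $\exp(-\omega(n))$, because $\log R=o(\log n)$. A union bound over $2^n$ sets finishes the proof. ∎

### B.2 Proof of Lemma 5.2

Set $g_{ij}=A_{ij}A'_{\sigma(i)\sigma(j)}$. Start with $S=[n]$. While some $i\in S$ satisfies $|\sum_{j\in S}g_{ij}|\le\epsilon n$, delete the smallest such $i$. Let $S_\sigma$ be the final set.

Every pair not contained in $S_\sigma$ is counted once, when its first endpoint is deleted. Thus, $|\sum_{e\not\subseteq S_\sigma}g_e|\le\epsilon n^2$. By Cauchy–Schwarz, $\sum_e|A_eA''_{\sigma e}|\le R\epsilon n^2$. This proves the first claim.

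Now suppose that $S=S_\sigma$ has size $s\ge s_0$. Every $i\in S$ satisfies $|\sum_{j\in S}g_{ij}|>\epsilon n$ and $\sum_jg_{ij}^2\le R^2K^2n$. Form $U\subseteq S$ by keeping each element independently with probability $\epsilon$. By Hoeffding's inequality, the statement

$$\Big|\sum_{j\in U}g_{ij}\Big|\ge\epsilon^2n/2\quad\text{for all }i\in S\tag{4}$$

fails with probability at most $2n\exp(-\epsilon^4n/(2R^2K^2))=o(1)$. Also, $|U|\le2\epsilon s$ with probability at least $1/2$. Hence, some $U$ of size at most $2\epsilon s$ satisfies (4).

We count the possibilities for $\sigma|_S$ given $S$, $U$, and $\sigma|_U$. Fix $i\in S\setminus U$. Define $\mathbf w$ by $w_{\sigma(j)}=A_{ij}$ for $j\in U$, with all other coordinates zero. This vector is determined by the given data, and (4) says that $|(A'\mathbf w)_{\sigma(i)}|\ge\epsilon^2n/2$. Since $\|A'\mathbf w\|_2^2\le K^2R^2n^2$, at most $\Lambda=4K^2R^2\epsilon^{-4}=n^{o(1)}$ values of $\sigma(i)$ are possible.

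Each restriction $\sigma|_S$ has probability $1/(n)_s$. Therefore,

$$\mathbb P(|S_\sigma|=s)\le\frac{\binom ns\,2^s\,n^{2\epsilon s}\Lambda^s}{(n)_s}\le\Big(\frac{2\mathrm e\Lambda n^{2\epsilon}}{s_0}\Big)^s=n^{-(1-o(1))s}.\qquad∎$$

### B.3 Proof of Lemma 5.3

For an edge set $F$, let $t(F)=\mathbb E_\sigma\prod_{e\in F}A_{\sigma e}$. Since $t$ is invariant under relabeling,

$$\mathbb E_\sigma\pi_k=(\rho')^k\sum_{|F|=k}t(F)\prod_{e\in F}A_e=(\rho')^k\sum_{|F|=k}t(F)^2.\tag{5}$$

Let $F$ have $k$ edges, with $1\le k\le D$, and $v$ non-isolated vertices. Let $v_1$ and $v_2$ count its vertices of degrees one and two. Let $b$ be the sum of its degrees that are at least three. Then $v\le v_1+v_2+b/3$ and $2k=v_1+2v_2+b$, so $v-k\le v_1/2-b/6$. Since $v\le2k$, the number of edge sets with given $(k,v,v_1,b)$ is at most

$$\Big(\frac{\mathrm en}v\Big)^v\Big(\frac{\mathrm ev^2}{2k}\Big)^k\le(2\mathrm e^2n)^k\Big(\frac nk\Big)^{v-k}\le(15n)^k\Big(\frac nk\Big)^{v_1/2-b/6}.\tag{6}$$

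*Step 1: removing injectivity.* Let $z_1,\dots,z_n$ be independent copies of $2\mathrm e^{\mathrm i\vartheta}$, where $\vartheta$ has density $(1+\cos\vartheta)/(2\pi)$ on $[0,2\pi]$. Then $\mathbb Ez_i=1$ and $\mathbb Ez_i^j=0$ for $j\ge2$. For a map $\varphi$ from the vertices of $F$ to $[n]$, the expectation $\mathbb E\prod_uz_{\varphi(u)}$ is therefore the indicator that $\varphi$ is injective. It follows that

$$t(F)=\frac{n^v}{(n)_v}\,\mathbb E\,t_{\mathbf z}(F),\qquad t_{\mathbf z}(F)\triangleq n^{-v}\sum_\varphi\prod_uz_{\varphi(u)}\prod_{uu'\in F}A_{\varphi(u)\varphi(u')},$$

where the sum is over all maps. As $v\le n/2$, the prefactor is at most $2^v$.

*Step 2: gains from leaves and paths.* Define

$$\eta=\frac1n\max\big\{\|A\mathbf z\|_\infty,\ |\mathbf z^{\mathrm T}A\mathbf z|^{1/2}\big\}.$$

First, average over the images of the leaves. An isolated edge gives a factor of modulus at most $\eta^2$. Any other leaf, with neighbor $u$, gives $(A\mathbf z)_{\varphi(u)}/n$, which has modulus at most $\eta$.

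At least $k-v_1-b$ edges have both endpoints of degree two. Each of them meets, or is joined by an edge to, at most four others of this kind. They therefore contain an induced matching of $F$ of size at least $(k-v_1-b)_+/5$.

Fix the images of all remaining vertices outside this matching. The average over the endpoints of the matching factors into terms $n^{-2}\mathbf f^{\mathrm T}A\mathbf f'$, where $\mathbf f$ and $\mathbf f'$ collect the other factors at the two endpoints. Each term has modulus at most $2\epsilon\|\mathbf f\|_\infty\|\mathbf f'\|_\infty$. Bounding all remaining vertex factors by $2$ and edge factors by $R$, we obtain

$$|t_{\mathbf z}(F)|\le2^vR^k\,\eta^{v_1}(2\epsilon)^{(k-v_1-b)_+/5}.\tag{7}$$

*Step 3: moments of $\eta$.* Write $\mathbf z=\mathbf 1+\boldsymbol\xi$. Apply Hoeffding's inequality to $A\boldsymbol\xi$ and $\boldsymbol\xi^{\mathrm T}A\mathbf 1$. Apply (A2) to $\operatorname{Re}\boldsymbol\xi$, $\operatorname{Im}\boldsymbol\xi$, and their sum. Together with (F2), this shows that for $y\ge1$, with probability at least $1-C\mathrm e^{-y}$,

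$$\|A\mathbf z\|_\infty\le n^{2/3}+CR\sqrt{n(y+\log n)},\qquad|\mathbf z^{\mathrm T}A\mathbf z|\le n^{4/3}+Cn^{7/6}\sqrt y+CRny.$$

On this event, $\eta\le CR(n^{-1/3}+\sqrt{y/n})$. Integrating the tail gives $(\mathbb E\eta^{2k})^{1/(2k)}\le CR(k/n)^{1/3}$. Since $v_1\le2k$, (7) yields

$$t(F)^2\le(CR^6)^k(k/n)^{2v_1/3}\,\epsilon^{2(k-v_1-b)_+/5}.\tag{8}$$

Finally, combine (5), (6), and (8), and use $k/n\le\epsilon^{3/4}$. Each of the at most $(2k+1)^3$ triples $(v,v_1,b)$ contributes at most

$$(CdR^6)^k(k/n)^{(v_1+b)/6}\,\epsilon^{2(k-v_1-b)_+/5}\le(CdR^6\epsilon^{1/8})^k.$$

Admissibility gives $dR^6\epsilon^{1/8}\to0$, so the sum over $k\ge1$ is $o(1)$. ∎

### B.4 Proof of Theorem 4.2

Let $\mathbb E_0$ denote expectation over $H\sim\mathsf{ER}(n,\rho)$. Let $f$ equal $\ell$ on the event of Lemma 5.1 and zero elsewhere, so that $\mathbb E_0f=1-o(1)$. Put $\bar f(H)=\mathbb E_\sigma f(\sigma H)$. Then

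$$2\Delta(\mathcal H)\le\mathbb E_0(\ell-f)+\big(\mathbb E_0\bar f^2-2\mathbb E_0f+1\big)^{1/2}.$$

By invariance of $\mathsf{ER}(n,\rho)$, we have $\mathbb E_0\bar f^2\le\mathbb E_\sigma M(\sigma)$, where $M(\sigma)=\mathbb E_0[f(H)\ell(\sigma H)]$. It suffices to prove that $\mathbb E_\sigma M(\sigma)\le1+o(1)$.

*Large cores.* Suppose that $S=S_\sigma$ has size $s\ge s_0$. Then $f\le n^{(1-\delta/4)s}\prod_{e\not\subseteq S}\ell_e$. The factors of $\ell(\sigma H)$ that depend on pairs inside $S$ have mean one. Independence and Lemma 5.2 give

$$M(\sigma)\le n^{(1-\delta/4)s}\prod_{e\not\subseteq S}(1+x_e)\le n^{(1-\delta/4)s}\exp(4dR\epsilon n).$$

Since $dR\epsilon n=o(s_0)$, these permutations contribute at most $\sum_{s\ge s_0}n^{-(\delta/4-o(1))s}=o(1)$.

*Small cores.* Suppose that $|S_\sigma|<s_0$. Then

$$\Big|\sum_ex_e\Big|\le\rho'\big(R^2s_0^2/2+2R\epsilon n^2\big)=o(D),\qquad\sum_ex_e^2\le2d^2R^4=o(D).$$

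For complex $y$, we have $|1+y|\le\exp(\operatorname{Re}y+|y|^2/2)$. Thus, $|\prod_e(1+\zeta x_e)|\le\mathrm e^{o(D)}$ on the circle $|\zeta|=2$. Cauchy's estimate gives $|\pi_k|\le2^{-k}\mathrm e^{o(D)}$, and hence

$$M(\sigma)\le\prod_e(1+x_e)=\sum_{k=0}^D\pi_k+o(1).$$

For every permutation, $|\sum_{k=0}^D\pi_k|\le n^{2D}$, because $|x_e|\le1$. Large cores have probability at most $n^{-s_0/2}$, and $D=o(s_0)$. Including them therefore changes the expectation of this sum by $o(1)$. We conclude from Lemma 5.3 that

$$\mathbb E_\sigma M(\sigma)\le1+\sum_{k=1}^D\mathbb E_\sigma\pi_k+o(1)=1+o(1).\qquad∎$$

## C Proof of Theorem 4.4

In this appendix, $\tilde O(x)$ denotes a quantity of modulus at most $B^Cx$. Note that $\tilde O(\epsilon)=o(1)$. Let $L$ be the indicator array of the currently live pairs.

There are at most $2p^{-3}\epsilon^{-4}$ probes, whose random choices can be drawn in advance. Each pair is selected by one of them with probability at most $2p^{-3}\epsilon^5$. By a Chernoff bound, every row has at most $\epsilon^4n$ dead pairs at all times. This event and each concentration event below fail with probability $n^{-\omega(1)}$, so we assume that all of them hold.

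**Stage 1.** Given the past, $Y$ has independent entries and mean $\bar Y=L\circ(W\circ Q-J)$, where $L$ is taken before the probe. By (A1),

$$\|Y-\bar Y\|\le\lambda,\qquad\|(Y-\bar Y)\circ\log W\|\le\lambda.$$

Since $\langle Y,Z\rangle=\|Z\|_F^2+\lambda\|Z\|_*$, we get $\langle\bar Y,Z\rangle\ge\|Z\|_F^2$. Similarly, $\langle\bar Y,Z'\circ\log W\rangle\ge\|Z'\|_F^2$.

Consider the potential $\Psi=\sum_{i\ne j}L_{ij}q_{ij}(W_{ij}-1/q_{ij})^2$, which starts at no more than $n^2/p$. Neither projection onto $[1,1/p]$ nor the death of pairs increases it. Put $P=Z+Z'\circ\log W$ and $\nu=\|Z\|_F^2+\|Z'\|_F^2$. Then $\|P\|_F^2\le(1+\log^2p)\nu\le\nu/p^2$. An update changes $\Psi$ by at most

$$-2p^2\langle\bar Y,P\rangle+p^4\|P\|_F^2\le-p^2\nu<-p^2\epsilon^4n^2.$$

Thus, the stage stops within the allowed number of probes.

At termination, let $r^0=W\circ Q\in[p,1/p]^N$ and $A'=\bar Y-Z$. The stopping rule and the bound on dead pairs give

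$$\|A'\|\le2\lambda=K\sqrt n,\qquad\|r^0-J-A'\|_F=\tilde O(\epsilon^2n).\tag{9}$$

The same argument applies with $Z'$ in place of $Z$. Consequently,

$$\|r^0-J\|+\|(r^0-J)\circ\log W\|=\tilde O(\epsilon^2n).\tag{10}$$

Summing (2) over the pairs in any $S\subseteq[n]$ and applying (10), we obtain

$$\sum_{e\subseteq S}\phi(r^0_e)\le\kappa(p)|S|^2/2+\tilde O(\epsilon^2n^2).\tag{11}$$

**Stage 2.** Hoeffding's inequality gives $h_i=(r^0\mathbf 1)_i/n+\tilde O(\epsilon^4)$. Hence, $h_i\in[p/2,2/p]$, and (10) gives $\|\mathbf h-\mathbf 1\|_2=\tilde O(\epsilon^2\sqrt n)$.

Let $X=L\circ V\circ Q$, with $L$ taken after this stage. Its entries are at most $4p^{-3}$, and $\|X-r^0\|_F=\tilde O(\epsilon^2n)$. For every $i$,

$$(X\mathbf 1)_i=\frac1{h_i}\Big((r^0\mathbf 1)_i+\sum_jr^0_{ij}(h_j^{-1}-1)\Big)+\tilde O(\epsilon^4n)=n+\tilde O(\epsilon^2n).$$

Since $\|X-J\|=o(n)$ and $J\succeq-I$, we have $\mathcal L(X)\succeq(1-o(1))nI$. For any vector $\mathbf v$, reading $\mathcal L(X)\mathbf v$ row by row and then using this bound gives

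$$\|\mathbf v\|_\infty\le\frac2n\Big(\|\mathcal L(X)\mathbf v\|_\infty+R\sqrt n\|\mathbf v\|_2\Big)\le\frac{6R}n\|\mathcal L(X)\mathbf v\|_\infty.\tag{12}$$

Let $\mathbf u$ solve $\mathcal L(X)\mathbf u=(n-1)\mathbf 1$. Then $\mathcal L(X)(\mathbf u-\mathbf 1/2)=(n-1)\mathbf 1-X\mathbf 1$. By (12), $\|\mathbf u-\mathbf 1/2\|_\infty=\tilde O(\epsilon^2)$.

**Stage 3.** Let $T$ be the last probe, and put $X'=X\circ(J-T)/(1-\tau)$. The final array is $r_{ij}=X'_{ij}(\hat u_i+\hat u_j)$.

Condition on the first two stages, which fixes $\mathbf u$. Each of $E_1=\tilde X-X$ and $E_2=X'-\tilde X$ has independent centered entries bounded by $n^{o(1)}$. For $E\in\{E_1,E_2\}$, Hoeffding's inequality and (A1) give

$$\|\mathcal L(E)\|\le n^{1/2+o(1)},\quad\|\mathcal L(E)\mathbf u\|_\infty\le n^{1/2+o(1)},\quad|\mathbf 1^{\mathrm T}\mathcal L(E)\mathbf u|\le n^{1+o(1)}.\tag{13}$$

In particular, $\mathcal L(\tilde X)\succeq nI/2$, so $\hat{\mathbf u}$ exists. The identity $\mathcal L(\tilde X)(\hat{\mathbf u}-\mathbf u)=-\mathcal L(E_1)\mathbf u$ gives $\|\hat{\mathbf u}-\mathbf u\|_2\le n^{o(1)}$. Therefore, (13) also holds with $\hat{\mathbf u}$ in place of $\mathbf u$.

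Now $A\mathbf 1=\mathcal L(X')\hat{\mathbf u}-(n-1)\mathbf 1=\mathcal L(E_2)\hat{\mathbf u}$, which proves (F2).

Next, $\mathcal L(X)(\hat{\mathbf u}-\mathbf u)=-\mathcal L(E_1)\hat{\mathbf u}$, so (12) gives $\hat u_i=1/2+\tilde O(\epsilon^2)$ for every $i$. Hence, the retention probabilities lie in $[0,1]$, we have $r\in[0,R]^N$, and $\|r-r^0\|_F=\tilde O(\epsilon^2n)$. Together with (9), this proves (F1).

Finally, by convexity, a chord of $\phi$ between $r_e^0$ and another point of $[0,R]$ has slope in $[\log p-1,\log R]$. Thus, $\sum_e|\phi(r_e)-\phi(r^0_e)|=\tilde O(\epsilon^2n^2)$. Together with (11), this proves (F3). ∎

## D Proofs of Impossibility and of the Sparse Threshold

### D.1 Proof of Theorem 3.1, Part 2, and Proposition 2.1

Draw $\Gamma\sim\mathsf{ER}(n,\beta)$. Let $q_e=1$ on $\Gamma$ and $q_e=p$ elsewhere. Fix any extractor, and put $\mathcal H=\Phi(\mathcal G)$. Given $(\mathcal G,\mathcal H)$, the edges of $\mathcal H$ belong to $\Gamma$ independently with probability

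$$\gamma=\frac{\beta}{\beta+(1-\beta)p}.$$

Let $m_0=\rho N-(\rho N)^{2/3}$. Say that a graph with $m$ edges has property $\mathcal P_\Gamma$ if $m<m_0$, or if some relabeling of it has at least $\gamma m-m^{2/3}$ edges in $\Gamma$. Hoeffding's inequality gives

$$\mathbb P(\mathcal H\notin\mathcal P_\Gamma)\le\exp(-2m_0^{1/3})=o(1).$$

Let $\mathcal H_0\sim\mathsf{ER}(n,\rho)$ be independent of $\Gamma$. It has at least $m_0$ edges with high probability. If

$$\mathbb P(\mathcal H_0\in\mathcal P_\Gamma)=o(1),\tag{14}$$

then averaging provides a fixed $\Gamma$ for which $\Delta(\mathcal H)\ge1-o(1)$. This bound is uniform over extractors.

To prove (14), choose $\beta$ so that $\beta+(1-\beta)p=c$. Then $(1-\gamma)\log(1/p)=1-c$, and hence $p^\gamma c/p=\mathrm e^{-\kappa(p)}$. Markov's inequality applied to $p^{-\mathrm{Bin}(m,\beta)}$ gives

$$\mathbb P\big(\mathrm{Bin}(m,\beta)\ge\gamma m-m^{2/3}\big)\le p^{\gamma m-m^{2/3}}(c/p)^m=\mathrm e^{-(1-o(1))\kappa(p)m}\tag{15}$$

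for $m\ge m_0$, because $\log(1/p)=O(\kappa(p))$. By assumption, $\kappa(p)m_0\ge(1+\delta/2-o(1))n\log n$. A union bound over the $n!$ relabelings proves (14).

For Proposition 2.1, allow only the identity relabeling in the definition of $\mathcal P_\Gamma$. Then (15) proves (14) whenever $m_0\to\infty$. ∎

### D.2 Proof of Theorem 3.2

**Part 2.** Use the preceding construction with $\beta=p\log n$, so that $\gamma=1-o(1)$. With high probability, $\mathcal H_0$ has between $m_0$ and $dn$ edges. It also has a set of $s=\Omega(n)$ vertices spanning $k=(\mu(d)+o(1))s$ edges.

Membership in $\mathcal P_\Gamma$ then requires an injection of this set that maps all but $o(n)$ of these edges into $\Gamma$. Given $\mathcal H_0$, this has probability at most

$$n^s\,2^k\beta^{k-o(n)}=n^{(1-a\mu(d)+o(1))s}=o(1),$$

since $a\mu(d)>1$. Thus, (14) holds.

**Part 1.** The extractor draws an independent $\mathcal H_0\sim\mathsf{ER}(n,d/n)$. It returns a copy of $\mathcal H_0$ in $\mathcal G$ if one exists, and the empty graph otherwise. By monotone coupling, it suffices to find a copy in $\mathsf{ER}(n,p)$ with high probability.

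If $a=1$, put $\theta=n^{-1}\sqrt{np/\log n}$. If $a<1$, put $\theta=n^{-a'}$ for a fixed $a'\in(a,1/\mu(d))$. In both cases, $n\theta\to\infty$ and $\theta\log n=o(p)$.

For a graph $F$ with $k\ge1$ edges and $v$ vertices, none isolated, let $\operatorname{inj}(F)$ count its injective homomorphisms into $\mathcal H_0$. We claim that with high probability,

$$\operatorname{inj}(F)\le n^v\theta^k\quad\text{for all such }F.\tag{16}$$

Since $\operatorname{inj}$ is submultiplicative over components, we may assume that $F$ is connected.

First, suppose that $k\le v$, so that $F$ is a tree or is unicyclic. There are at most $4^k+4^{k-1}k^2\le8^k$ such isomorphism types with $k$ edges. Each satisfies $\mathbb E\operatorname{inj}(F)\le n^v(d/n)^k$. By Markov's inequality, (16) fails for one of them with probability at most $\sum_{k\ge1}(8d/(n\theta))^k=o(1)$.

Next, suppose that $k>v$. If $a=1$, then $d<1$, and with high probability $\mathcal H_0$ has no such connected subgraph. If $a<1$, fix a large constant $v_0$. With high probability, the maximum degree of $\mathcal H_0$ is at most $\log n$, and every such subgraph has $v\ge v_0$ and $k\le(\mu(d)+o(1))v$. Embedding along a spanning tree gives

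$$n^{-v}\operatorname{inj}(F)\le n^{1-v}(\log n)^v\le n^{-(1-1/v_0-o(1))k/\mu(d)}\le\theta^k$$

for sufficiently large $v_0$. This proves (16).

Given (16), a uniform copy of $\mathcal H_0$ contains a specified edge set $F$ with probability

$$\frac{\operatorname{inj}(F)}{(n)_v}\le(\mathrm e^2\theta)^k,$$

because $(n)_v\ge(n/\mathrm e)^v$ and $v\le2k$. Since $\theta\log n=o(p)$, (A3) supplies the required copy. ∎
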